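# Fast and Steady Inquiry in Compact Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schulte showed that two standards of efficient inquiry can conflict: a method that is undominated in convergence time may have to retract many more conjectures than a slower method. I show that the conflict disappears for a broad class of problems with noisy data. Consider a question with countably many answers about a compact statistical model with positive, continuous likelihoods and a uniform law of large numbers that separates the possible worlds. Compare the speed of methods by their expected convergence times capped at each finite horizon. Then for every initial conjecture, undominated methods come arbitrarily close to the minimax expected number of retractions. That number, when finite, is an integer fixed by the topology of the problem. The choice of comparison matters: for deterministic methods that are undominated in uncapped mean convergence time, the conclusion fails in a problem about a single coin.

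## 1. Means-Ends Analysis When the Data Are Noisy

An inquirer would like to arrive at the truth, to arrive soon, and to take back little on the way. When can one method serve all three aims? Schulte answered this question for deterministic data [Schulte 1999]. He called a reliable method *data-minimal* if no rival dominates it in convergence time. He characterized the problems that can be solved with $n$ retractions by means of topological structures called *feathers*, and he needed a second, more complicated kind of feather for data-minimal solutions. The two kinds differ because evidence may refute a conjecture before it indicates a replacement. A data-minimal method must then guess, and the guess may fail in turn.

Statistical evidence typically refutes nothing. Here the theory of reliability is well developed [Cover 1973], [Dembo and Peres 1994], [Genin and Kelly 2017], and there are results on steadiness. Kelly and Mayo-Wilson studied the retractions of randomized methods, and showed how sampling can force repeated reversals in causal discovery [Kelly and Mayo-Wilson 2010a, 2010b]. Genin constructed methods whose chance of being right never drops by more than a prescribed amount [Genin 2018]. These results do not provide methods that are undominated in convergence time under sampling. Other related work treats a Bayesian test between two drifts with a charge for changing the verdict [Zhitlukhin 2020], and a conflict between the number of mistakes and the time of the last one in language generation [Kleinberg *et al.* 2026]. I know of no statistical counterpart to Schulte's characterization of fast and steady inquiry.

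This paper provides one for compact models that meet the conditions of Definition 1. The second kind of feather is not needed. *If a problem can be solved with $n$ retractions, up to an arbitrarily small expected excess, then a data-minimal method solves it in the same sense* (Theorem 7). Data-minimality is attained exactly, and against randomized rivals. It is defined by comparing methods over every finite lifetime. Theorem 8 shows that the result fails if we compare only mean convergence times.

## 2. Noisy Discovery Problems

Let $E$ be a space of evidence items with a $\sigma$-finite measure $dx$. A **world** $\theta$ assigns to each finite evidence sequence $e$ a probability density $p_\theta(x\mid e)$ for the next item, measurable in $(e,x)$. The product of these densities along $e$ is the likelihood $p_\theta(e)$. I write $P_\theta$ and $\mathbb E_\theta$ for probability and expectation in $\theta$, $X^t$ for the first $t$ observations, $|e|$ for the length of $e$, and $ex$ for $e$ followed by $x$.

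**Definition 1.** *A **noisy discovery problem** is a pair $(\mathcal H,K)$, where $K$ is a compact metric space of worlds, $\mathcal H$ is a countable partition of $K$ into nonempty hypotheses, and:*

1. *$p_\theta(x\mid e)$ is positive and continuous in $\theta$;*
2. *there is a continuous $D:K\times K\to[0,\infty)$, vanishing exactly on the diagonal, such that for all $\varphi\in K$ and $\gamma>0$,*
$$\lim_{u\to\infty}\ \sup_{\theta\in K}P_\theta\left(\exists t\ge u:\ \left|\frac1t\log\frac{p_\theta(X^t)}{p_\varphi(X^t)}-D(\theta,\varphi)\right|>\gamma\right)=0.$$

The number $D(\theta,\varphi)$ measures how badly $\varphi$ fits data produced by $\theta$. For independent, identically distributed data it is the Kullback–Leibler divergence. In that case the limit in Clause 2 holds whenever the log-likelihood ratios of one observation have uniformly bounded fourth moments. The definition covers every compact subset of the interior of a minimal exponential family, and so includes compact Gaussian, Poisson and multinomial models. It also covers compact families of finite Markov chains with a fixed initial state and positive transition probabilities. No regularity is required of the hypotheses.

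Let $\mathcal H(\theta)$ be the hypothesis true in $\theta$. A **method** $\delta$ measurably maps the evidence, together with an independent random seed, to a hypothesis or to a suspension of judgment. It is **deterministic** if it ignores the seed. Its output at time $t$ is $\delta_t$, and it **starts with** $H$ if $\delta_0=H$ surely.

**Definition 2.** *The **convergence time** $T_\delta$ in world $\theta$ is the least $t$ such that $\delta_u=\mathcal H(\theta)$ for all $u\ge t$, or $\infty$ if there is none. The method is **reliable** if $P_\theta(T_\delta<\infty)=1$ for all $\theta\in K$. It **retracts** at time $t\ge1$ if $\delta_{t-1}$ is a hypothesis and $\delta_t\ne\delta_{t-1}$. Its total number of retractions is $MC(\delta)$.*

## 3. Riddles with Misperceived Emeralds

Two variations on Goodman's Riddle will illustrate the results. In both, each colour report is wrong with a fixed probability $\rho\in(0,1/2)$, independently of the other reports.

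**3.1. The Necklace.** A necklace has $m$ emeralds, each green or blue. We examine them in cyclic order forever, and ask which of the $2^m$ colourings is correct.

Suppose for a moment that the reports are accurate. A patient method keeps its first conjecture for $m$ steps and retracts at most once. A deterministic data-minimal method must always conjecture an unrefuted colouring [Schulte 1999, Theorem 8]. Each of the first $m$ reports can contradict it, so it needs $m$ retractions. We shall see that with any noise level $\rho$, a data-minimal method needs only $1+\varepsilon$ in expectation.

**3.2. Green and Grue.** Now there are infinitely many emeralds. Either all are green, or for some $t$ all are $grue(t)$, meaning that exactly those numbered below $t$ are green. At each stage emerald $i$ is drawn with probability $2^{-i}$, and we receive its number and a colour report. The $grue(t)$ worlds converge to the green world, so $K$ is compact. The divergence $D(\theta,\varphi)$ is proportional to the sum of $2^{-i}$ over the emeralds on which $\theta$ and $\varphi$ disagree.

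## 4. Speed of Convergence

With noisy data, convergence time is a random variable, and we must say how to compare its distributions. An inquirer who lives for $\ell$ stages spends $\min(T_\delta,\ell)$ of them before her method has settled on the truth. One method dominates another if the comparison favours it whatever the world and whatever the lifetime.

**Definition 3.** *A method $\delta'$ **dominates** $\delta$ if*
$$\mathbb E_\theta\min(T_{\delta'},\ell)\le\mathbb E_\theta\min(T_\delta,\ell)$$
*for all $\theta\in K$ and all positive integers $\ell$, with strict inequality somewhere. A method is **data-minimal** if no method, deterministic or randomized, dominates it.*

For deterministic data and methods this is Schulte's dominance relation. Since $\mathbb E\min(T,\ell)=\sum_{t<\ell}P(T>t)$, a data-minimal method is also undominated in the sense of stochastic dominance.

Schulte's test for data-minimality is that every conjecture be retained forever on some continuation of the data. This no longer suffices. With independent, identically distributed data, a reliable method that passes the test still passes it if we make it discard the first observation. If there are at least two hypotheses, the original then dominates the modified method.

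I shall instead obtain data-minimal methods by optimization, following the classical route from Bayes rules to admissibility [Wald 1950]. A **Bayes method** for a prior on pairs $(\theta,\ell)$ is one that minimizes the prior average of $\mathbb E_\theta\min(T_\delta,\ell)$. This objective makes no charge for retractions.

## 5. Steadiness of Convergence

**Definition 4.** *Let $K^0=K$. Let $K^{\alpha+1}$ consist of the points of $K^\alpha$ at which the restriction of $\theta\mapsto\mathcal H(\theta)$ to $K^\alpha$ is not locally constant. At limit ordinals take intersections. A world has **rank** $r(\theta)=\alpha$ if it lies in $K^\alpha\setminus K^{\alpha+1}$. The pair $(K,H)$ is an **$n$-feather** if $K^n\not\subseteq H$.*

The sets $K^\alpha$ are closed. An induction shows that these are Schulte's feathers, with neighbourhoods in place of finite evidence sequences. Ranks of this kind are familiar from [Hertling 1996], [Luo and Schulte 2006] and [de Brecht and Yamamoto 2010]. Worlds of high rank are the simple ones. For example, the green world has rank 1 and the grue worlds have rank 0.

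The following necessary conditions adapt known arguments. The first comes from [Dembo and Peres 1994] and [Genin and Kelly 2017], and the second from [Schulte 1999] and [Kelly and Mayo-Wilson 2010b].

**Proposition 5.** *Let $\delta$ be reliable for a noisy discovery problem. Then every world has a rank. If $\delta$ starts with $H$ and $(K,H)$ is an $n$-feather, then $\mathbb E_\theta MC(\delta)>n+1$ for some $\theta$.*

## 6. When Inquiry Can Be Both Fast and Steady

**6.1. Necessary and Sufficient Conditions.** The central construction applies to every noisy discovery problem that can be reliably solved, even if its ranks are transfinite.

**Theorem 6.** *Let $(\mathcal H,K)$ be a noisy discovery problem in which every world has a rank. Let $H\in\mathcal H$ and $\varepsilon>0$. There is a prior on worlds and lifetimes with a deterministic Bayes method $\delta$ such that:*

1. *$\delta$ starts with $H$, is reliable, and is data-minimal;*
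2. *in each world $\theta$, with probability at least $1-\varepsilon$, the successive conjectures of $\delta$ are $H,\mathcal H(\psi_1),\dots,\mathcal H(\psi_m)$ for some $m\ge0$ and some worlds with $r(\psi_1)>\dots>r(\psi_m)\ge r(\theta)$;*
3. *if $(K,H)$ is not an $n$-feather, then $\mathbb E_\theta MC(\delta)\le n+\varepsilon$ for all $\theta$.*

The proof exploits the fact that an inquirer who cares only about speed already has a reason to keep her conjecture. If it is true and she keeps it, she has converged, whereas any replacement restarts the clock. I choose the prior so that only one replacement is worth considering at any time. That replacement wins only if it improves the fit by a prescribed amount. The required improvement decreases so gradually that, with high probability, each winner lies close to the true world and the next winner lies in a small neighbourhood of it. Close to a given world, every competing hypothesis has lower rank. (Following successively closer points to recover a function is the idea of first-return recovery [Darji and Evans 1995]. Here the route has to emerge from an exactly optimal statistical decision rule.)

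**Theorem 7.** *For a noisy discovery problem $(\mathcal H,K)$, a hypothesis $H$ and an integer $n\ge0$, the following are equivalent.*

1. *$(K,H)$ is not an $n$-feather.*
2. *Some reliable method starts with $H$ and makes at most $n+1$ expected retractions in every world.*
3. *For every $\varepsilon>0$, some deterministic, reliable, data-minimal method starts with $H$ and makes at most $n+\varepsilon$ expected retractions in every world.*

Thus the infimum of worst-case expected retractions, over reliable methods that start with $H$, is the least $n$ with $K^n\subseteq H$, or $\infty$ if there is none. Requiring data-minimality leaves it unchanged. For this least $n$, if it is positive, Proposition 5 shows that not even a slow method can dispense with $\varepsilon$.

In the Necklace $K^1$ is empty, which gives the promised bound $1+\varepsilon$. In the grue problem, a data-minimal method that starts with "all emeralds are green" needs only $1+\varepsilon$ expected retractions. Any reliable method that starts with a grue hypothesis needs more than 2. For a more ordinary example, let the data be Gaussian with identity covariance and mean in $[-1,1]^d$, and ask which coordinates of the mean vanish. The rank of a world is its number of zero coordinates. Starting with "all of them" allows a data-minimal method with $d+\varepsilon$ expected retractions. Every other initial hypothesis costs more than $d+1$ in some world.

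**6.2. Inquirers Who Live Forever.** We might instead compare methods only by $\mathbb E_\theta T_\delta$. Call a method **mean-minimal** if this mean is finite in every world and no method, deterministic or randomized, lowers it in some world without raising it in another. Under this standard the conflict returns.

Put $x_k=\frac18(\frac34)^k$ and $g_k=2^{-k^2-3}x_k$. In the **Twins Problem**, a coin is tossed independently. Its bias is either $\frac12$ or one of the two *twins of level $k$*, namely $\frac12+x_k$ and $\frac12+x_k+g_k$, for some $k\ge1$. The question is what the bias is. Here $K^1=\{\frac12\}$, so a data-minimal method that starts with "the coin is fair" needs only $1+\varepsilon$ expected retractions.

**Theorem 8.** *In the Twins Problem, every deterministic mean-minimal method that starts with "the coin is fair" makes more than $1.1$ expected retractions in some world.*

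To retract only once, a method must keep calling the coin fair until it can tell the twins apart. The proof shows that no weighting of worlds alone makes such long waits optimal at every level.

## 7. Conclusion

For noisy discovery problems, a single topological condition governs steady inquiry, with or without the demand for data-minimality. Moreover, a suitable prior on worlds and lifetimes leads an inquirer who values only speed to move, with high probability, from simpler to more complex conjectures. The guarantee holds in every world, including those to which her prior gives no mass.

Data-minimality, here as in Schulte's theory, means that no uniform improvement is possible. It does not supply a rate, and the methods constructed below can be very slow in some worlds. I have not studied their computability, nor determined what happens without compactness. The Necklace shows that the result depends on noise, and the Twins Problem shows that it depends on how we compare convergence times.

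## 8. Proofs

By Scheffé's lemma, the law of $X^t$ is continuous in $\theta$ in total variation. So the expectation of any bounded function of $X^t$ and the seed is continuous in $\theta$. I use this fact throughout.

**Proposition 5.** *If $\delta$ is reliable for a noisy discovery problem, every world has a rank. If also $\delta$ starts with $H$ and $(K,H)$ is an $n$-feather, then $\mathbb E_\theta MC(\delta)>n+1$ for some $\theta$.*

*Proof.* Each hypothesis $G$ equals
$$\bigcup_t\bigcap_{u\ge t}\{\theta:P_\theta(\delta_u=G)\ge2/3\},$$
a countable union of closed sets. If $K^\alpha$ is nonempty, then by Baire's theorem some hypothesis contains a nonempty relatively open subset of it, so $K^{\alpha+1}\ne K^\alpha$. A strictly decreasing well-ordered chain of closed subsets of $K$ is countable. Hence the chain reaches $\emptyset$, and every world has a rank.

Write $v(\theta)=\mathbb E_\theta MC(\delta)$. First, $v(\theta)>1$ for $\theta\notin H$. One retraction is almost sure in such a world. Choose $t$ such that the event $\delta_t=\mathcal H(\theta)$ has positive probability in $\theta$. Since likelihoods are positive, it also has positive probability in a world of $H$. So for some $u>t$, the event that $\delta_t=\mathcal H(\theta)$ and $\delta_u=H$ has positive probability in that world, and therefore in $\theta$. This event involves two retractions.

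Second, suppose that $\theta_i\to\theta$ and $\mathcal H(\theta_i)\ne\mathcal H(\theta)$. Let $MC_t$ count the retractions up to time $t$. In $\theta_i$, almost surely $MC\ge MC_t+\mathbf 1\{\delta_t=\mathcal H(\theta)\}$. Letting $i\to\infty$ and then $t\to\infty$ gives $\liminf_i v(\theta_i)\ge v(\theta)+1$.

Every point of $K^{j+1}$ is the limit of such a sequence from $K^j$. Start in $K^n\setminus H$ and apply the second observation $n$ times. ■

**Theorem 6.** *If every world of a noisy discovery problem has a rank, then for each $H$ and $\varepsilon>0$ some prior on worlds and lifetimes has a deterministic Bayes method with properties 1–3 of Section 6.1.*

*Proof.* Assume $\varepsilon<1$.

**Step 1: Margins and cells.** Write $\psi\preceq\varphi$ if either $r(\psi)<r(\varphi)$, or the two worlds have the same rank and the same hypothesis. The set $\{\psi:\psi\preceq\varphi\}$ is a neighbourhood of $\varphi$. Indeed, $\varphi$ lies outside the closed set $K^{r(\varphi)+1}$, and the hypothesis is constant near $\varphi$ within $K^{r(\varphi)}$.

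Call $b>0$ a **margin** for $\varphi$ if, for all $\theta$ and $\psi$,
$$D(\theta,\varphi)<b\ \text{ and }\ D(\theta,\psi)<b\quad\Longrightarrow\quad\psi\preceq\varphi.$$
A **cell** is a nonempty compact set whose members have the same rank, the same hypothesis and a common margin.

For small $b$, the points of $K^{r(\varphi)}$ at distance at most $b$ from $\varphi$ form a cell with margin $b$. They share the rank and hypothesis of $\varphi$ by the neighbourhood property. If the margin condition failed for arbitrarily small $b$, there would be $\varphi_i\to\varphi$, worlds $\theta_i$, and worlds $\psi_i\not\preceq\varphi$ with $D(\theta_i,\varphi_i)\to0$ and $D(\theta_i,\psi_i)\to0$. By compactness and the properties of $D$, both $\theta_i$ and $\psi_i$ would tend to $\varphi$. This contradicts the neighbourhood property.

In particular, each $\varphi$ has a margin $b(\varphi)$. The cell just described is a neighbourhood of $\varphi$ among the worlds of its rank. There are countably many ranks and $K$ has a countable base, so countably many cells cover $K$. List them as $C_1,C_2,\dots$, each occurring infinitely often.

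**Step 2: A schedule of offers.** Fix $\varphi_0\in H$. I define a sequence of **offers** $(\varphi_k,B_k,\gamma_k)$, $k\ge1$, with $\varphi_k\in K$ and $0<\gamma_k<B_k$. The offers come in finite rounds. The construction maintains a number $F>0$, initially $1+\max D$. For $i=1,2,\dots$, let $b$ be the margin of $C_i$ and proceed as follows.

*Lowering rounds.* Fix $z=\min(F,b)$ and put $c(\varphi)=\min(b(\varphi),z)$. By compactness, choose a finite set $S$ such that every $\theta\in K$ has $D(\theta,\varphi)<c(\varphi)/4$ for some $\varphi\in S$. Let $\beta=\min_{\varphi\in S}c(\varphi)/8$. A lowering round offers each $\varphi\in S$ in turn, with
$$B=F-c(\varphi)/2,\qquad\gamma=\beta,$$
and then replaces $F$ by $F-\beta$. Perform such rounds until $F<z$. At least one is performed, and $F$ remains positive.

*A settling round.* Choose $0<\eta<\min(b/3,1/i)$ such that $D(\theta,\varphi_j)\ge3\eta$ whenever $\theta\in C_i$ and $\varphi_j$ is an earlier world of the schedule, $\varphi_0$ included, with $\mathcal H(\varphi_j)\ne\mathcal H(\theta)$. This is possible because those finitely many worlds lie outside the compact set $C_i$. Choose a finite $S'\subseteq C_i$ such that every $\theta\in C_i$ has $D(\theta,\varphi)<\eta$ for some $\varphi\in S'$. Offer each member of $S'$ with $B=\eta$ and $\gamma=\eta/2$. Leave $F$ unchanged.

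Let $F_k$ be the value of $F$ when offer $k$ is made. The schedule has two properties.

(S1) $F_k-B_k+\gamma_k$ is less than some margin for $\varphi_k$.

(S2) For every $\theta$, each lowering round contains an offer for which $D(\theta,\varphi_k)+B_k+\gamma_k$ is less than the value of $F$ after that round.

For (S1), the quantity is $c(\varphi_k)/2+\beta<b(\varphi_k)$ in a lowering round, and $F-\eta/2<b$ in a settling round. For (S2), use $c/4+(F-c/2)+\beta\le F-\beta$.

**Step 3: The prior.** For $k\ge0$, take the first lowering round that begins after index $k$, and let $h(k)$ be the first index after that round. Choose $\varepsilon_k>0$ with
$$\sum_{k\ge0}\varepsilon_k\,(2h(k)+3)\le\varepsilon.$$

I shall choose integers $0=t_{-1}<t_0<t_1<\cdots$. Put $a_0=1$, put $a_k=e^{-B_kt_k}$ for $k\ge1$, and put $A_k=\sum_{j>k}a_jt_j^2$. **Epoch $k$** consists of the times $t_{k-1}\le t<t_k$. It is **calm** if, throughout the epoch,
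$$A_k\max_{\varphi\in K}p_\varphi(X^t)<\tfrac12a_k\,p_{\varphi_k}(X^t).$$
For $k\geq1$, it is **typical** for $\theta$ if, throughout the epoch and for all $j\le k$,
$$\left|\frac1t\log\frac{p_\theta(X^t)}{p_{\varphi_j}(X^t)}-D(\theta,\varphi_j)\right|\le\frac{\gamma_k}4.$$
Epoch 0 counts as typical. An epoch is **good** if it is calm and typical. I require the following, for all $\theta$ and $k$.

(T1) $P_\theta(\text{epoch }k\text{ is not typical})\le\varepsilon_k$.

(T2) $P_\theta(\text{epoch }k\text{ is not calm})\le\varepsilon_k/t_k$, and $A_0<1/2$.

(T3) For all $j<k$,
$$\log(2t_k^2/a_j)\le\gamma_kt_k/2,\qquad B_kt_k+\log(2ka_jt_j^2)\le(B_k+\gamma_k/2)(t_k-1).$$

Condition (T1) holds if $t_{k-1}$ is large, by Definition 1. Condition (T3) holds if $t_k$ is large. For (T2), consider the finite random variable
$$Z=\max_{t<t_k}\max_{\varphi\in K}\frac{p_\varphi(X^t)}{p_{\varphi_k}(X^t)}.$$
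The continuous functions $\theta\mapsto P_\theta(Z\ge y)$ decrease to zero as $y\to\infty$, and do so uniformly by Dini's theorem. So once $t_k$ is fixed, there is an $\alpha_k\in(0,1/2)$ such that $A_k\le\alpha_k$ suffices. We secure this by demanding $a_jt_j^2\le2^{-j}\alpha_k$ for all $j>k$. Each $t_j$ is thus subject to finitely many conditions, all met when it is large enough.

For each $k\ge0$, the prior puts mass $a_k$ on each pair $(\varphi_k,\ell)$ with $1\le\ell\le t_k$. The total mass is finite, and normalization plays no role. Define
$$\nu_k(s)=a_k\sum_{\ell=1}^{t_k}(\ell-s)^+,\qquad\nu_k(\infty)=0.$$
Then $\nu_k(s)\le a_kt_k^2$ always, $\nu_k(s)=0$ for $s\ge t_k$, and $\nu_k(s)-\nu_k(s+1)\ge a_k$ for $s<t_k$. A Bayes method is one that maximizes
$$J(\delta)=\sum_k\mathbb E_{\varphi_k}\nu_k(T_\delta).$$

**Step 4: A Bayes method.** For $G\in\mathcal H$ put
$$N_s(G,e)=\sum_{k:\,\varphi_k\in G}\nu_k(s)\,p_{\varphi_k}(e).$$
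The sum of these quantities over $G$ is finite, and $\int N_s(G,ex)\,dx=N_s(G,e)$.

I now define the value of having held $G$ since time $s\le t=|e|$. Set $V_0(e,G,s)=N_s(G,e)$, set $U_m(e)=\sup_GV_m(e,G,|e|)$, and set
$$V_{m+1}(e,G,s)=\int\max\{V_m(ex,G,s),U_m(ex)\}\,dx.$$
These measurable functions increase with $m$. Call the limits $V$ and $U$, so that $U(e)=\sup_GV(e,G,t)$. Monotone convergence gives (1) below, and induction on $m$ gives (2) and (3):
$$V(e,G,s)=\int\max\{V(ex,G,s),U(ex)\}\,dx,\tag{1}$$
$$N_s(G,e)\le V(e,G,s)\le N_s(G,e)+\sum_{G'\ne G}N_{t+1}(G',e),\tag{2}$$
$$0\le V(e,G,s)-V(e,G,s')\le N_s(G,e)\qquad(s\le s'\le t).\tag{3}$$
In the inductive step for (2), both terms of the maximum are at most $N_s(G,ex)+\sum_{G'\ne G}N_{t+1}(G',ex)$.

By (1) and (3),
$$0\le V(e,G,t)-\int U(ex)\,dx\le N_t(G,e).$$
The right side is summable over $G$, so the supremum defining $U(e)$ is attained.

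Enumerate $\mathcal H$, and let $\delta$ start with the first hypothesis that attains $U$ on the empty sequence. If $\delta$ has held $G$ since time $s$, it keeps $G$ at $e$ when $V(e,G,s)\ge U(e)$. Otherwise it adopts the first hypothesis attaining $U(e)$, which differs from $G$ by (3).

To see that $\delta$ maximizes $J$, consider any method $\delta'$. We may condition on its seed. We may also replace suspensions by a fixed hypothesis, since this cannot delay convergence. Let $s(e)$ be the time since which $\delta'$ has held its conjecture at $e$, and put
$$I_t=\int_{E^t}V(e,\delta'(e),s(e))\,de.$$
By (1), $U(\emptyset)\ge I_0\ge I_1\ge\cdots$, with equality throughout if $\delta'=\delta$. By (2), $I_t$ differs by at most $\sum_k\nu_k(t+1)$, which tends to zero, from
$$\sum_k\mathbb E_{\varphi_k}\Big[\nu_k(s(X^t))\,\mathbf 1\{\delta'_t=\mathcal H(\varphi_k)\}\Big].$$
The integrand tends to $\nu_k(T_{\delta'})$, because either the conjecture stabilizes or $s(X^t)\to\infty$. By dominated convergence, $I_t\to J(\delta')$. Hence $J(\delta')\le U(\emptyset)=J(\delta)$.

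**Step 5: What happens in one epoch.** Let $t$ belong to a calm epoch $k$. Write $e=X^t$, $p=p_{\varphi_k}(e)$ and $G_k=\mathcal H(\varphi_k)$. Let
$$W(G,s)=\sum_{j<k:\,\varphi_j\in G}\nu_j(s)\,p_{\varphi_j}(e).$$
Since $\nu_j(t)=0$ for $j<k$, we have $W(G,t)=0$. By (2) and calmness, for $G\ne G_k$,
$$W(G,s)\le V(e,G,s)<W(G,s)+\nu_k(t)p-\tfrac12a_kp,$$
whereas
$$\nu_k(t)p\le V(e,G_k,t)\le U(e)\le2a_kt_k^2p.$$
So only $G_k$ attains $U(e)$. During a calm epoch, therefore, $\delta$ can adopt only $G_k$, and by (3) it never abandons $G_k$. It retracts at most once in that epoch. The calmness inequality holds surely at time 0, so $\delta$ starts with $H$. It does not retract in epoch 0 if that epoch is calm.

For a conjecture $G\ne G_k$ held since $s$, the same inequalities show:
$$\text{if }G\text{ is dropped at }e,\text{ then }W(G,s)<2a_kt_k^2p;\tag{4}$$
$$\text{if }G\text{ is kept at }e,\text{ then }W(G,s)>\tfrac12a_kp.\tag{5}$$

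Fix the true world $\theta$. If the conjecture at the end of epoch $k$ is $G$, held since $s$, define its **misfit** by
$$f_k=\min\{D(\theta,\varphi_j):j\le k,\ \varphi_j\in G,\ s<t_j\},$$
where $\min\emptyset=\infty$. I claim that in a good epoch $k\ge1$:

(a) If $\delta$ retracts, then $f_k=D(\theta,\varphi_k)<f_{k-1}-B_k+\gamma_k$.

(b) In any case, $f_k\le f_{k-1}$ and $f_k<D(\theta,\varphi_k)+B_k+\gamma_k$.

For (a), the equality holds because $G_k$ is adopted at a time $s\ge t_{k-1}$. The inequality is trivial if $f_{k-1}=\infty$. Otherwise let $j$ attain $f_{k-1}$. At the time $t$ of the retraction, (4) gives $a_jp_{\varphi_j}(e)<2a_kt_k^2p$. By (T3),
$$\log\frac{p_{\varphi_j}(e)}p<-(B_k-\gamma_k/2)\,t_k\le-(B_k-\gamma_k/2)\,t.$$
By typicality the left side is at least $t\,(D(\theta,\varphi_k)-f_{k-1}-\gamma_k/2)$. This proves (a).

The first part of (b) follows from (a) if there is a retraction, and from the definition of misfit if there is none. The second part is immediate if the epoch ends with the conjecture $G_k$. Otherwise (5) applies at $t=t_k-1$. Then some $j<k$ eligible in the definition of $f_k$ has $ka_jt_j^2\,p_{\varphi_j}(e)>a_kp/2$. By (T3),
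$$\log\frac p{p_{\varphi_j}(e)}<(B_k+\gamma_k/2)\,t.$$
Typicality now gives $D(\theta,\varphi_j)<D(\theta,\varphi_k)+B_k+\gamma_k$.

**Step 6: Steadiness.** Say that inquiry is **orderly from $h$** in either of two cases:

- $h=1$ and all epochs are good;
- $h$ is the first index after a lowering round, and all epochs from the beginning of that round onward are good.

In both cases $f_{k-1}<F_k$ for every $k\ge h$. For in the first case $f_0\le\max D<F_1$. In both cases, (b) and (S2) bring the misfit below the new value of $F$ after each good lowering round, and the misfit does not increase in good epochs.

Suppose inquiry is orderly from $h$ and $\delta$ retracts in epoch $k\ge h$. By (a) and (S1), $D(\theta,\varphi_k)$ is less than a margin for $\varphi_k$. Since $D(\theta,\theta)=0$, it follows that
$$\theta\preceq\varphi_k.\tag{6}$$
If the next retraction occurs in epoch $k'$, then
$$D(\theta,\varphi_{k'})<f_{k'-1}\le f_k=D(\theta,\varphi_k).$$
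So the same margin gives $\varphi_{k'}\preceq\varphi_k$. These two worlds have different hypotheses, and therefore $r(\varphi_{k'})<r(\varphi_k)$. All epochs are good with probability at least $1-2\sum_k\varepsilon_k\ge1-\varepsilon$. This proves property 2.

Now suppose $K^n\subseteq H$. Then all ranks are at most $n$, and ranks outside $H$ are less than $n$. If all epochs are good, the first world adopted lies outside $H$, so there are at most $n$ retractions. Otherwise, by the Borel–Cantelli lemma, there is almost surely a last epoch $\kappa$ that is not good. Inquiry is orderly from $h(\kappa)$, and from then on there are at most $n+1$ retractions. Each of the $h(\kappa)$ earlier epochs $k$ contributes at most one retraction if it is calm, and at most $t_k$ if it is not. Thus
$$\mathbb E_\theta MC(\delta)\le n+\sum_k2\varepsilon_k(h(k)+1)+\sum_kt_k\cdot\frac{\varepsilon_k}{t_k}\le n+\varepsilon.$$
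This proves property 3.

**Step 7: Reliability.** Let $\theta$ belong to a listed cell $C$ with margin $b$, and suppose inquiry is orderly from $h$. Consider the first settling round for $C$ that begins at or after $h$. By (b), the misfit at its end is less than $3\eta$. So the current conjecture contains a world $\varphi_j$, from this round or earlier, with $D(\theta,\varphi_j)<3\eta$. By the choice of $\eta$, the conjecture is $\mathcal H(\theta)$.

Suppose the next retraction occurred in epoch $k$. Then $D(\theta,\varphi_k)<3\eta<b$ by (a) and (b). Since $b$ is a margin for $\theta$, we would have $\varphi_k\preceq\theta$. Together with (6), this gives $\mathcal H(\varphi_k)=\mathcal H(\theta)$, which is the conjecture supposedly retracted. So there is no further retraction.

The settling round depends only on $h$ and $C$. Inquiry is orderly from $h(k)$ with probability at least $1-2\sum_{j>k}\varepsilon_j$. Consequently
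$$\lim_{u\to\infty}\ \sup_{\theta\in C}P_\theta(T_\delta>u)=0.\tag{7}$$
The cells cover $K$, so $\delta$ is reliable.

**Step 8: Data-minimality.** Suppose that $\mathbb E_\theta\min(T_{\delta'},\ell)\le\mathbb E_\theta\min(T_\delta,\ell)$ for all $\theta$ and $\ell$. Since $\delta$ is a Bayes method, equality holds at $(\varphi_k,\ell)$ whenever $\ell\le t_k$. I show that it holds everywhere.

Fix a listed cell $C$. We have
$$P_\theta(T_{\delta'}>u)\le\frac{\mathbb E_\theta\min(T_{\delta'},u)}u\le\frac{\mathbb E_\theta\min(T_\delta,u)}u,$$
so (7) holds for $\delta'$ as well. The true hypothesis is the same throughout $C$. Hence for either method, on the event $T\le u$, the variable $\min(T,\ell)$ agrees with a function of $X^u$ and the seed that is bounded by $\ell$ and does not depend on $\theta\in C$. By (7), $\mathbb E_\theta\min(T,\ell)$ is a uniform limit of continuous functions on $C$, and so is continuous there.

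Each $\theta\in C$ is the limit of worlds $\varphi_k\in C$ taken from later and later settling rounds, because $\eta\to0$. For these worlds $t_k\ge\ell$ eventually. Equality at $(\theta,\ell)$ follows by continuity. So $\delta'$ does not dominate $\delta$, and property 1 is proved. ■

**Theorem 7.** *For a noisy discovery problem, conditions 1–3 of Theorem 7 in Section 6.1 are equivalent.*

*Proof.* If $K^n\subseteq H$, then $K^{n+1}=\emptyset$ and every world has a rank. So condition 1 implies condition 3 by Theorem 6. Condition 3 implies condition 2 on taking $\varepsilon=1$. Condition 2 implies condition 1 by Proposition 5. ■

**Theorem 8.** *In the Twins Problem, every deterministic mean-minimal method that starts with "the coin is fair" makes more than $1.1$ expected retractions in some world.*

*Proof.* Identify each hypothesis with its bias, and give $\frac12$ level 0. Suppose that $\delta$ is a counterexample. Write $T=T_\delta$, and let $\sigma$ be the time of the first retraction.

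**Step 1: $\delta$ minimizes a weighted mean.** Suppose $\delta(e)\ne\delta(ex)=\theta$. Let $\Gamma(ex)$ be the probability in $\theta$ that the data begin with $ex$ and the conjecture never changes afterwards. Replace the single output $\delta(e)$ by $\theta$. This lowers the mean time in $\theta$ by at least $\Gamma(ex)$. It raises the mean time in the world $\delta(e)$ by at most $|ex|\,p_{\delta(e)}(e)$, and affects no other world.

If $\delta(e)$ is a suspension, the replacement harms no world, so $\Gamma(ex)=0$. Thus almost surely the output just before convergence is not a suspension. In a world $\theta\ne\frac12$ there is almost surely at least one retraction, so there is exactly one with probability at least $0.9$. Hence
$$P_\theta(T=\sigma)\ge0.9\qquad(\theta\ne\tfrac12).\tag{8}$$

For a method $\delta'$, let $\delta'|m$ follow $\delta'$ before time $m$ and $\delta$ from time $m$ on. Its convergence time equals $T$ when $T>m$, and is at most $T_{\delta'}$ when $T\le m$. Its mean time therefore agrees with that of $\delta$ outside the finite set $\Theta_m$ consisting of $\frac12$ and the worlds that $\delta$ can conjecture at time $m$.

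The vectors of mean times on $\Theta_m$ of the methods $\delta'|m$, mixtures included, form a polytope. The vector of $\delta$ is Pareto minimal in it. By linear programming duality, a Pareto minimal point of a polytope minimizes a linear form with strictly positive coefficients (see [Arrow *et al.* 1953]). Call the coefficients $w_m$, normalize them by $w_m(\frac12)=1$, and set $w_m=0$ outside $\Theta_m$. The replacement above shows that, for $m\ge|ex|$,
$$w_m(\theta)\,\Gamma(ex)\le|ex|\,p_{1/2}(e)\qquad\text{if }\delta(e)=\tfrac12\text{ and }\delta(ex)=\theta\ne\tfrac12.\tag{9}$$

By (8) and (9), $w_m(\theta)$ is bounded in $m$ for each $\theta$. So a subsequence converges pointwise to a weighting $w$, which also satisfies (9). For fixed $m$, the comparison of $\delta$ with $\delta'|m$ involves only $\Theta_m$, and is valid for every later weighting in the sequence. Passing to the limit gives
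$$\sum_\theta w(\theta)\,\mathbb E_\theta[T;\,T\le m]\le\sum_\theta w(\theta)\,\mathbb E_\theta T_{\delta'}.$$
Letting $m\to\infty$, we find that $\delta$ minimizes the $w$-weighted mean time among all methods.

**Step 2: The weights are small.** For $\theta$ of level $k\ge1$, let $\tau(\theta)$ be the least $t$ with $P_\theta(\sigma\le t)\ge\frac12$. By (8), the event that $\sigma\le\tau(\theta)$ and $\delta_\sigma=\theta$ has probability at least $0.4$ in $\theta$ and at most $0.1$ in its twin. The laws of $t$ tosses in these two worlds are within $tg_k$ in total variation. Therefore
$$\tau(\theta)\ge0.3/g_k\ge2^{k^2}.$$

Let $Y_t$ be the number of heads in $t$ tosses minus $t/2$. By Hoeffding's inequality, the probability in $\theta$ that $Y_t<tx_k/2$ for some $t\ge\tau(\theta)$ is at most $\sum_{t\ge\tau(\theta)}e^{-tx_k^2/2}$. This is below $0.1$ for large $k$. So with probability at least $0.3$ we have $T=\sigma\ge\tau(\theta)$ and $Y_\sigma\ge\sigma x_k/2$. Summing (9) over the corresponding sequences $ex$ yields
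$$0.3\,w(\theta)\le2\sum_{t\ge\tau(\theta)}t\,P_{1/2}(Y_t\ge tx_k/2)\le2\sum_{t\ge\tau(\theta)}t\,e^{-tx_k^2/2}.$$
Thus for all large $k$,
$$w(\theta)\le\exp(-\tau(\theta)x_k^2/3).\tag{10}$$

Let $\delta^*$ conjecture $\frac12$ at time 0 and whenever the observed frequency is within $t^{-1/3}$ of $\frac12$. Otherwise let it conjecture a nearest possible bias. By Hoeffding's inequality, its mean time is finite at $\frac12$ and is $O(g_k^{-4})=2^{O(k^2)}$ at level $k$. By (10), its weighted mean time is finite, and hence so is that of $\delta$. It follows that no change on the extensions of a sequence $e$ can lower the posterior mean of $T$ given $e$. Here the posterior is $\pi(\theta\mid e)\propto w(\theta)p_\theta(e)$.

**Step 3: Choice of a level.** Among the worlds of level at least $k_0$, choose $\theta$, of level $k$ say, to minimize $\tau(\theta)/10^{5k}$. The minimum exists because these ratios tend to infinity. Write $\tau=\tau(\theta)$, $x=x_k$ and $\Lambda=\tau x^2$. All asymptotic notation below refers to $k_0\to\infty$. Both $k^3$ and $\log\tau$ are $o(\Lambda)$.

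By this choice and (10), each $\varphi$ of level $k+i$, $i\ge1$, satisfies
$$\tau(\varphi)\ge10^{5i}\tau,\qquad w(\varphi)\le\exp(-56250^i\Lambda/3).\tag{11}$$
Call $e$ **moderate** if $|e|\le100\tau$ and $p_\varphi(e)/p_{1/2}(e)\le e^{4000\Lambda}$ for all $\varphi$.

**Step 4: Conjectures are not very improbable.** I claim that if $e$ is moderate and $\delta(e)$ is a hypothesis, then its posterior probability $\pi=\pi(\delta(e)\mid e)$ satisfies
$$\pi\ge e^{-o(\Lambda)},\tag{12}$$
uniformly in $e$. Put $t=|e|$. We may assume $(t+1)\pi\le1$, since otherwise (12) is immediate. In this step, probabilities refer to the posterior law of the world and the future data.

By (11), the worlds of level above $k$ have total posterior probability $\zeta\le e^{-\Lambda}$. The same bound holds when each is weighted by its mean time under $\delta^*$. Running $\delta^*$ afresh from $e$ therefore gives posterior mean convergence time at most $t+R$, where $R=2^{O(k^2)}$. The event $T\le t$ requires that $\delta(e)$ be true. So optimality implies
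$$\mathbb E(T-t)^+\le R+t\pi\le R+1.$$

Put $q_u=P(T\le t+u)$ and $Q_u=t\pi+q_0+\dots+q_u$. For $u\ge1$,
$$\mathbb E(t+u-T)^+=\sum_{s<t+u}P(T\le s)\le Q_{u-1}.$$
There are $M=2k+1$ worlds of level at most $k$. For one of them, say $\varphi$, the event that $\varphi$ is true and $T\le t+u$ has probability at least $(q_u-\zeta)/M$. Change $\delta$ on the extensions of $e$ so that it conjectures $\varphi$ at times $t,\dots,t+u-1$. This leaves $(T-t-u)^+$ unchanged, and makes the mean of $(t+u-T)^+$ at least $u(q_u-\zeta)/M$. By optimality, $u(q_u-\zeta)/M\le Q_{u-1}$. Hence
$$Q_u\le(1+M/u)\,Q_{u-1}+\zeta,$$
and by induction
$$Q_u\le(Q_0+u\zeta)(u+1)^M.$$

Take $u=\lceil2(R+1)\rceil$. Markov's inequality gives $Q_u\ge q_u\ge\frac12$, so $Q_0+u\zeta\ge2^{-O(k^3)}$. The term $u\zeta$ is negligible in comparison, and $Q_0\le(t+1)\pi$. Thus $\pi\ge2^{-O(k^3)}/(100\tau+1)$, which proves (12).

**Step 5: A contradiction.** Consider a world with bias $\frac12+y$, where $0\le y\le2x$. By Hoeffding's inequality, with probability at least $1-200\tau e^{-2\Lambda}=1-o(1)$,
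$$|Y_t-ty|\le\sqrt{t\Lambda}\qquad\text{for all }1\le t\le100\tau.\tag{13}$$
The Kullback–Leibler divergence of a coin with bias $\frac12+z$ from a fair coin is at most $4z^2$. So on the event (13), for every $\varphi$ and every such $t$,
$$\log\frac{p_\varphi(X^t)}{p_{1/2}(X^t)}\le\frac{4Y_t^2}t\le8\Lambda\left(\frac{4t}\tau+1\right).\tag{14}$$
In particular, these sequences $X^t$ are moderate.

First take the true world to be $\theta$. With probability at least $0.4$, $\delta$ conjectures $\theta$ by time $\tau$. So there is a moderate $e_1$ with $\delta(e_1)=\theta$ and, by (14), $p_\theta(e_1)/p_{1/2}(e_1)\le e^{40\Lambda}$. Since $\pi(\theta\mid e_1)\le w(\theta)p_\theta(e_1)/p_{1/2}(e_1)$, inequality (12) gives
$$w(\theta)\ge e^{-(40+o(1))\Lambda}.$$

Now take the true bias to be $\frac12+x_{k+1}=\frac12+\frac34x$. By (11), with probability greater than $\frac12$, $\delta$ still conjectures $\frac12$ at time $t=100\tau$. So there is a moderate $e_2$ of that length with $\delta(e_2)=\frac12$ and, by (13), $65\tau x\le Y_t\le85\tau x$. The bias $\theta$ is $\frac12+x'$ with $x'=(1+o(1))x$. Hence
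$$\log\frac{p_\theta(e_2)}{p_{1/2}(e_2)}=\frac t2\log(1-4x'^2)+Y_t\log\frac{1+2x'}{1-2x'}=4xY_t-2tx^2+o(\Lambda)\ge(60-o(1))\Lambda.$$
It follows that
$$\pi(\tfrac12\mid e_2)\le\frac{p_{1/2}(e_2)}{w(\theta)\,p_\theta(e_2)}\le e^{-(20-o(1))\Lambda}.$$
For large $k_0$ this contradicts (12). ■

## References

[Arrow *et al.* 1953] Arrow, K., Barankin, E. and Blackwell, D. (1953). "Admissible Points of Convex Sets," in *Contributions to the Theory of Games II*. Princeton: Princeton University Press.

[Cover 1973] Cover, T. (1973). "On Determining the Irrationality of the Mean of a Random Variable," *Annals of Statistics* 1:862–871.

[Darji and Evans 1995] Darji, U. and Evans, M. (1995). "Recovering Baire 1 Functions," *Mathematika* 42:43–48.

[de Brecht and Yamamoto 2010] de Brecht, M. and Yamamoto, A. (2010). "Topological Properties of Concept Spaces," *Information and Computation* 208:327–340.

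[Dembo and Peres 1994] Dembo, A. and Peres, Y. (1994). "A Topological Criterion for Hypothesis Testing," *Annals of Statistics* 22:106–117.

[Genin 2018] Genin, K. (2018). *The Topology of Statistical Inquiry*. Doctoral Dissertation, Carnegie Mellon University.

[Genin and Kelly 2017] Genin, K. and Kelly, K. (2017). "The Topology of Statistical Verifiability," *Proceedings of TARK 2017*. arXiv:1707.09378.

[Hertling 1996] Hertling, P. (1996). "Topological Complexity with Continuous Operations," *Journal of Complexity* 12:315–338.

[Kelly and Mayo-Wilson 2010a] Kelly, K. and Mayo-Wilson, C. (2010). "Ockham Efficiency Theorem for Stochastic Empirical Methods," *Journal of Philosophical Logic* 39:679–712.

[Kelly and Mayo-Wilson 2010b] Kelly, K. and Mayo-Wilson, C. (2010). "Causal Conclusions that Flip Repeatedly and Their Justification," *Proceedings of UAI 2010*.

[Kleinberg *et al.* 2026] Kleinberg, J., Peale, C. and Reingold, O. (2026). "Mistake-Bounded Language Generation." arXiv:2605.10809.

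[Luo and Schulte 2006] Luo, W. and Schulte, O. (2006). "Mind Change Efficient Learning," *Information and Computation* 204:989–1011.

[Schulte 1999] Schulte, O. (1999). "The Logic of Reliable and Efficient Inquiry," *Journal of Philosophical Logic* 28:399–438. Results are numbered as in the version of October 3, 2001.

[Wald 1950] Wald, A. (1950). *Statistical Decision Functions*. New York: Wiley.

[Zhitlukhin 2020] Zhitlukhin, M. (2020). "A Sequential Test for the Drift of a Brownian Motion with a Possibility to Change a Decision." arXiv:2007.12936.
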